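# The Cost of Unawareness against an Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an MDP with unawareness, a decision maker (DM) finds new actions by playing a special *explore* action. The URMAX algorithm of Halpern, Rong, and Saxena plays it up to $K_0$ times in each of $N$ states, where $K_0$ grows with $N$. We ask how much of this exploration is needed. We count only plays of the explore action, in problems of horizon $T$ where the DM can explore at any state and knows the effects of the actions she is aware of. An opponent picks one of $m$ start states and makes at most $r$ further binary choices.

Suppose that the $t$-th attempt at a discovery succeeds with probability about $\alpha/t$. Fix a small error, a small failure probability, and the number of hidden actions per state. We show that order $N\,2^{r/\alpha}m^{\max(1/(2\alpha),\,1/\alpha-1)}$ plays are necessary when $N\ge C2^rm^2$ and $T\ge 2r+3$. This many also suffice, up to a factor $T^{1/\alpha}$ (and a polylogarithmic factor if $\alpha=1/2$). Against an opponent with $O(\log N)$ moves, the budget $NK_0$ is optimal up to a constant factor.

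## 1 INTRODUCTION

A DM who acts in a Markov decision process (MDP) need not be aware of everything that she can do. Halpern, Rong, and Saxena [7] (HRS from now on) model this using *MDPs with unawareness* (MDPUs), in which an explore action $a_0$ may reveal a new action at the current state. Their algorithm URMAX gives up on exploring a state after $K_0$ attempts, where $K_0$ is chosen to allow a union bound over all $N$ states. Their lower bound comes from hiding one crucial action at one state, and does not grow with $N$.

The gap can be large. If the $t$-th attempt succeeds with probability $1/(t+1)$, then at fixed confidence URMAX may explore order $N^2$ times, while the lower bound is a constant. Which is closer to the truth?

The answer depends on who can take advantage of an action that the DM has missed. A robot that repeats one short task from one position can afford to miss a small fraction of the actions, since it will rarely need them. A robot that must be ready for any of $m$ tasks has less room for error. One that faces an opponent has less still, because the opponent will steer play toward whatever it has missed. All three situations are natural here: HRS judge a policy by its worst start state, and RMAX [1], on which URMAX is built, was designed for zero-sum games.

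For the discovery probability $1/(t+1)$, with fixed small error and failure probability and boundedly many hidden actions per state, our results are as follows.

| Setting | Plays of $a_0$ needed |
|---|---|
| MDP, fixed horizon $T\ge3$, one start state | $\Theta(N)$ |
| The same, worst of $m\le c\sqrt N$ start states | $\Theta(N\sqrt m)$ |
| The same, any number of start states | $\Omega(N^{5/4})$ and $O(N^{3/2})$ |
| Game with $\log_2 N$ binary moves by the opponent | $\Theta(N^2)$ |

The square root is perhaps the most surprising entry. A union bound over start states suggests $Nm$, and a rule that gives every state the same number of attempts does need this many. We show that a DM who has missed just *one* action needed from a start state can work out where to look for it. If she has missed *two*, she may have no clue, and double misses begin to occur when the probability of a miss is about $1/\sqrt m$. By contrast, an opponent who moves during play can make even a single miss impossible to locate. His $2^r$ sequences of moves therefore cost the DM much more than $2^r$ start states do.

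The lower bounds hold for every discovery function with $\sum_tD(1,t)=\infty$, even if the DM knows everything except where the hidden actions are. One of them carries over to the single-agent, long-run average model of HRS (Corollary 4.5). The upper bound is for discovery probabilities close to $\alpha/t$. It does not charge for moving between states or for learning transition probabilities, so it is not a bound on learning time.

MDPUs have been applied to robotics [9, 10], and other ways of becoming aware during learning have been studied [8, 12]. We know of no lower bound in that literature that shows how $K_0$ must depend on $N$. The work closest to ours in technique concerns noisy queries. Feige, Raghavan, Peleg, and Upfal [3] show that computing the majority of $n$ noisy bits takes $\Omega(n\log n)$ queries, and Gu, Li, and Xu [5, 6] prove such bounds for general classes of functions. From [3, 5] we take the idea of revealing all but one of the relevant inputs and leaving the last hidden among many candidates. Fotakis et al. [4] search graphs using queries with false negatives; like them, we interleave several searches. In these papers each query has a constant error probability, so the cost of noise is at most logarithmic.

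Section 2 recalls what we need from HRS, and Section 3 gives the model and the main theorem. We prove the lower bounds in Section 4 and the upper bound in Section 5. Section 6 discusses what remains open.

## 2 PRELIMINARIES

**Discovery:** Call an action at a state *hidden* if the DM is initially unaware of it there. Suppose that $j$ actions remain to be found at a state, and that $a_0$ has been played there $t-1$ times since the last discovery (or since the beginning). Then the next play succeeds with probability $D(j,t)$. As in HRS, $D$ is known and nondecreasing in $j$. We take exploration at different states to be independent, and the hidden actions at a state to be found in an order that is fixed in advance but unknown to the DM.

Each hidden action $a$ thus has a *waiting time* $\tau_a$, counted from the previous discovery at its state. The waiting times are independent, and
$$\Pr(\tau_a>t)\le G(t):=\prod_{t'=1}^t(1-D(1,t')),$$
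with equality if $a$ is the only hidden action at its state. We assume throughout that $\sum_t D(1,t)=\infty$, so that
$$K(p):=\min\{t\ge0: G(t)\le p\}$$
is finite for all $p>0$.

**URMAX:** For failure probability $\delta$, HRS take $K_0$ to be the least $t$ such that $\sum_{t'\le t}D(1,t')\ge\ln(4N/\delta)$.

Say that $D$ has *index* $\alpha>0$ if $D(1,t)<1$ for all $t$ and $D(1,t)=\alpha/t+O(1/t^2)$. The partial sums then grow logarithmically, which is the rate that HRS identify as the boundary of polynomial-time learning. Taking logarithms gives
$$G(t)=\Theta(t^{-\alpha}),\qquad K(p)=\Theta(p^{-1/\alpha})\ \ (0<p<1),\qquad K_0=\Theta((N/\delta)^{1/\alpha}).$$

## 3 UNAWARENESS WITH AN OPPONENT

**Definition 3.1:** An *episodic game with unawareness* with parameters $(N,T,m,r,k)$, where $m\le N$, has at most $N$ states. Each belongs to the DM or to the opponent, and at most $m$ are *start states*.

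- The states are linearly ordered. An action at a state is a probability distribution over later states and the outcomes *win* and *lose*.
- Each of the opponent's states has one or two actions, none hidden.
- Each of the DM's states has at least one action that is not hidden, and at most $k$ that are.
- Every path has at most $T$ states, of which at most $r$ belong to the opponent.

Let $V^*(s)$ be the probability of winning that the DM can guarantee from $s$ using all actions. The *value* of the game is $v^*=\min_gV^*(g)$, where $g$ ranges over the start states.

If $r=0$, this is an episodic MDPU. A layered $T$-step MDP with rewards in $[0,1]$ takes this form if we stop at step $i$ with probability $1/(T-i+1)$ and then win with probability equal to the current reward.

The DM knows the states, the parameters, and the distribution of each action that she is aware of. She may play $a_0$ at any of her states, in any order. She *succeeds* if the actions she is finally aware of guarantee $v^*-\epsilon$ from every start state. Let $B^*$ be the least $B$ such that some randomized algorithm never plays $a_0$ more than $B$ times, and succeeds with probability at least $1-\delta$ in every game with the given parameters.

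Exploring each state until $K(\delta/(kN))$ consecutive attempts fail finds every action with probability at least $1-\delta$. Hence
$$B^*\le (k+1)N\,K(\delta/(kN)).\tag{1}$$
This is essentially the exploration rule of URMAX. Our main theorem says how far it can be improved.

**Theorem 3.2:** *Fix $k\ge1$, $0<\epsilon<1/2$, $0<\delta\le1/100$, and $D$ of index $\alpha$. Let $\gamma=\max(1/(2\alpha),\,1/\alpha-1)$. There is an absolute constant $C$ such that the following hold.*

*(a) If $T\ge2r+3$ and $N\ge C2^rm^2$, then $B^*=\Omega(N2^{r/\alpha}m^\gamma)$. If $\alpha\le1/2$, the condition on $N$ can be weakened to $N\ge C2^rm$.*

*(b) For all $N,T,m,r$, we have $B^*=O(T^{1/\alpha}N2^{r/\alpha}m^\gamma)$ if $\alpha\ne1/2$. If $\alpha=1/2$, this holds with an extra factor $\log^3(2m)$.*

*The implied constants depend only on $D,k,\epsilon,\delta$.*

Thus, for $\alpha>1/2$, the right average number of attempts per state is obtained by replacing $\ln N$ in the definition of $K_0$ with $r\ln2+\frac12\ln m+O(\ln T)$, provided that $N$ and $T$ are as in (a).

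## 4 LOWER BOUNDS

Throughout this section, $\epsilon<1/2$ and $\delta\le1/100$. We write $c$ and $C$ for positive absolute constants.

All our games have the following form. Certain states of the DM are *leaves*, where the only known action loses. For a set $x$ of leaves, the game $M_x$ has one hidden action, which wins, at each leaf in $x$. There are no other hidden actions. Let $\mathrm{val}(x)$ be the value of $M_x$. The DM may be told everything about the construction except the random choice of $x$.

**Example 4.1:** Suppose that each of $m$ start states offers a choice among about $N/m$ leaves of its own, exactly one of which is in $x$. Some action is likely to take $K(1/m)$ attempts to find. But the DM sees which start state is still losing, so she needs to persist at only $N/m$ leaves. Letting the start states share their leaves does not obviously make things harder, since an action found for one start state then serves others. ∎

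To force the DM to persist everywhere, we need many indispensable actions whose absence does not betray their location. The next lemma shows that this is enough.

**Lemma 4.2:** *Let $(x,\mathcal U)$ be random, where $\mathrm{val}(x)=1$ and $\mathcal U$ is a family of exactly $F$ subsets of $x$, each of size $d$. Let $U$ be uniform in $\mathcal U$. Suppose that, for every function $L$ mapping sets of leaves to sets of at most $\lambda$ leaves,*
$$\Pr\big[\mathrm{val}(x\setminus U)\le\tfrac12\ \text{ and }\ U\cap L(x\setminus U)=\emptyset\big]\ge\tfrac12.\tag{2}$$
*Then, for $0<p<1$, an algorithm that plays $a_0$ at most $\lambda K(p)$ times fails on $M_x$ with probability at least*
$$\tfrac12Fp^d-\mathbb E\sum_{\{U,U'\}}p^{|U\cup U'|},$$
*where the sum is over unordered pairs of distinct members of $\mathcal U$.*

**Proof:** Let $t=K(p)\ge1$. Draw a waiting time $\tau_v$ for every leaf $v$, independently of $(x,\mathcal U)$. We have $\Pr(\tau_v\ge t)=G(t-1)>p$. Using extra coins, we can therefore declare leaves *slow*, independently and with probability exactly $p$, so that every slow leaf has $\tau_v\ge t$.

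For any set $y$ of leaves, run the algorithm on $M_y$, stopping it if it exhausts its budget or is undefined. Let $L(y)$ be the set of leaves that it explores at least $t$ times. Then $|L(y)|\le\lambda$, and $L(y)$ depends only on the algorithm's coins and on $(\tau_v)_{v\in y}$.

Let $A_U$ be the event that the two conditions in (2) hold and all leaves in $U$ are slow. On $A_U$, the runs on $M_x$ and $M_{x\setminus U}$ coincide. The DM finds no action in $U$, and so fails.

For fixed $x$ and $U$, the slowness of $U$ is independent of $L(x\setminus U)$. Applying (2) for each value of the coins and waiting times gives $\mathbb E\sum_U\mathbf 1[A_U]\ge Fp^d/2$. Given $(x,\mathcal U)$, the event $A_U\cap A_{U'}$ has probability at most $p^{|U\cup U'|}$. The result follows from the Bonferroni inequality. ∎

We next build a game that counts the DM's actions. She claims a total and splits it between two halves of the game, and the opponent challenges one half. This bisection device is standard (see, for example, [2]), but used directly it needs quadratically many states. We get a linear number by allowing only nearly even splits. These still leave enough freedom to hide a missing action almost anywhere.

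Let $w=\max(1,2^{r-12})$.

**Lemma 4.3:** *For all $r\ge0$ and $q\ge1$, there is a deterministic game with one start state and $O(wq)$ states, whose paths have at most $2r+2$ states, at most $r$ of them the opponent's. There is also a random set $x$ of leaves with $w$ distinguished members such that, for a uniformly chosen distinguished member $v$:*

*(i) $\mathrm{val}(x)=1$, and $\mathrm{val}(y)=0$ whenever $|y|<|x|$;*

*(ii) for every function $L$ from sets of leaves to sets of leaves,*
$$\Pr[v\in L(x-v)]\le\frac1{16}+\frac{2\,\mathbb E|L(x-v)|}{wq}.$$

**Proof:** A *cell* is a state at which the DM chooses among $q$ leaves of its own. If $r<12$, take one cell, and let $x$ be one uniformly chosen leaf.

Suppose that $r\ge12$. Take a complete binary tree of height $r-12$, and call its $w$ nodes of height 0 *blocks*. A *legal assignment* gives every node an integer count. The root has count $2048w$. The children of a node of height $\ell\ge1$ and count $i$ have counts $i_1,i_2$ with
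$$i_1+i_2=i,\qquad -W_\ell<i_1-i_2\le W_\ell,\qquad W_\ell=128\,\ell(\ell+1).$$
Whatever $i$ is, there are exactly $W_\ell$ such splits.

Let $E_\ell=128(\ell^2+5\ell+8)$, so that $E_{\ell-1}=(E_\ell+W_\ell)/2$. By downward induction, a count at height $\ell$ is within $E_\ell$ of $2048\cdot2^\ell$. In particular, every block has a count between 1024 and 3072.

Give each block 3072 numbered cells. Play starts at the root. At a node with a given count, the DM chooses a legal split, and the opponent chooses a child. At a block with count $i$, the opponent uses at most 12 binary moves to choose one of its first $i$ cells. The bounds on paths are clear, and the number of states is
$$O(wq)+\sum_{\ell\ge1}w2^{-\ell}\,O(E_\ell W_\ell)=O(wq).$$

To generate $x$, choose the splits uniformly, from the root down. In a block with count $i$, put one uniformly chosen leaf from each of the first $i$ cells into $x$. The leaf in cell $i$ is distinguished.

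The DM wins $M_x$ by announcing the true splits. Conversely, a winning pure strategy determines a legal assignment, and needs a hidden action in each of $2048w=|x|$ different cells. This proves (i).

For (ii), note that all possible pairs $(x,v)$ are equally likely. Call a block *open* for $y=x-v$ if increasing its number of occupied cells by one gives the block counts of a legal assignment. Given $y$, the leaf $v$ is uniform over the leaves in the first unoccupied cells of the open blocks.

Fix blocks $u$ and $u'$, and suppose that $v$ is in $u$. Moving one unit of count from $u$ to $u'$ changes $i_1-i_2$ at no more than two nodes of each height, and by at most 2 at each. Such a split stays legal unless it was one of the two extreme choices. So $u'$ fails to be open with probability at most $\sum_\ell4/W_\ell\le1/32$.

By Markov's inequality, at least $w/2$ blocks are open with probability at least $15/16$. For each such $y$, the leaf $v$ is uniform over at least $wq/2$ leaves. This proves (ii). ∎

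We call the game of Lemma 4.3 a *counter*.

**Theorem 4.4:** *If $T\ge2r+2$ and $N\ge Cwm$, then*
$$B^*>c\,\frac Nm\,K\!\left(\frac{4\delta}{wm}\right).$$

**Proof:** Take $m$ independent counters, whose roots are the start states, with $q$ as large as possible. Then $wq=\Omega(N/m)$. Let $\mathcal U$ consist of the $F=wm$ distinguished leaves, as singletons, and let $\lambda=wq/8$.

Conditioning on the other counters and applying Lemma 4.3 shows that the probability in (2) is at least $1-1/16-1/4$. With $p=4\delta/F$, Lemma 4.2 gives a failure probability of at least $2\delta-8\delta^2>\delta$. ∎

Take $m=1$ and $w=\Theta(N)$. Then $B^*>cNK(C\delta/N)$ for deterministic games of horizon $O(\log N)$. This matches (1) up to the constants, and is $\Omega(NK_0)$ whenever $D$ has an index. We can dispense with the opponent at the price of a longer mixing time.

**Corollary 4.5:** *For $N\ge C$, there is a family of MDPUs in the sense of HRS, with at most $N$ states and rewards in $\{0,1\}$, whose optimal policies have $\epsilon$-return mixing time $O(N\log N/\epsilon)$, such that the following holds. Every algorithm that plays $a_0$ at most $cNK(C\delta/N)$ times fails on some member, with probability greater than $\delta$, to find a policy whose long-run average reward is within $\epsilon$ of optimal.*

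**Proof:** Take a counter with $q=1$ and $w=\Theta(N)$, and replace the opponent by a fair coin. A win leads back to the root. A loss leads to a new state, the *pit*, from which the DM returns to the root with probability $1/P$ per step, where $P=2^r(2r+2)$. Steps in the pit and plays of $a_0$ have reward 0. All other steps have reward 1.

With all of $x$, the DM can visit the pit at most once, wherever she starts. So she gets average reward 1 with mixing time at most $\lceil P/\epsilon\rceil$.

With a proper subset of $x$, each round from the root has at most $2r+2$ rewarded steps and is lost with probability at least $2^{-r}$. Her average reward is then at most $1/2$. The proofs of Lemma 4.2 and Theorem 4.4 now apply, with val read as the optimal average reward. ∎

As in Example 4.1, Theorem 4.4 loses a factor of $m$ because the start states have disjoint territories. To let them share, we make each start state need a *pair* of counters. Any counter could be useful to any start state, but a given pair is useful to at most one.

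**Theorem 4.6:** *If $T\ge2r+3$ and $N\ge Cwm^2$, then*
$$B^*>c\,N\,K\!\left(\frac{2\sqrt\delta}{w\sqrt m}\right).$$

**Proof:** Take $n$ left counters and $n$ right counters, each side indexed by $\mathbb Z_n$, with $q=1$ and $n$ as large as possible. Then $nw=\Omega(N)$ and $n\ge8m^2$. The start states are $g=1,\dots,m$. At $g$ there is an action for each $j\in\mathbb Z_n$. It leads to left counter $j$ or right counter $j+g$, each with probability $1/2$.

For each counter $u$, independently draw $(x_u,v_u)$ as in Lemma 4.3. Draw $j_1,\dots,j_m$ independently and uniformly from $\mathbb Z_n$, and say that $g$ *owns* left counter $j_g$ and right counter $j_g+g$. Let $x$ consist of $x_u$ in each owned counter and $x_u-v_u$ in every other counter. Then $\mathrm{val}(x)=1$.

We use this distribution conditioned on the event $\mathcal E$ that no counter has two owners. Note that $\Pr(\mathcal E)\ge1-m^2/n\ge7/8$. Let $\mathcal U$ consist of the $F=mw^2$ pairs formed by taking one distinguished leaf from each of the two counters of some start state. We get a uniform member $U$ by choosing $g$ uniformly and taking the leaves $v_u$ of its two counters.

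We check (2) with $\lambda=nw/16$. Fix $g$, and work first without conditioning on $\mathcal E$. Let $y$ consist of $x_u$ in the counters owned by start states other than $g$, and $x_u-v_u$ elsewhere. Then $y$ does not depend on $j_g$, and $y=x\setminus U$ on $\mathcal E$. Two things can go wrong.

First, we may have $\mathrm{val}(y)>1/2$. Some action at $g$ must then lead to two counters owned by others, so $j_f+g=j_{f'}+f'$ for some $f,f'\ne g$. This is impossible if $f=f'$, and has probability $1/n$ otherwise. The total probability is at most $m^2/n\le1/8$.

Second, $\mathcal E$ may hold and $U$ may meet $L(y)$. Condition on $(j_f)_{f\ne g}$, and consider a counter $u$ not owned by any $f\neq g$. Given the contents of the other counters, the part $L_u$ of $L(y)$ in $u$ is a function of $x_u-v_u$. Lemma 4.3 gives
$$\Pr[v_u\in L(y)]\le\tfrac1{16}+\tfrac2w\,\mathbb E|L_u|.$$
Independently of this event, $g$ owns $u$ with probability $1/n$. Summing over the at most $2n$ such counters bounds the probability by $2/16+2\lambda/(nw)=1/4$.

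Given $\mathcal E$, something goes wrong with probability at most $(3/8)/(7/8)<1/2$. This proves (2).

Now take $p=2\sqrt\delta/(w\sqrt m)$, so that $Fp^2=4\delta$. At most $mw^3$ pairs of members of $\mathcal U$ share a leaf. By Lemma 4.2, the failure probability is at least
$$2\delta-\tfrac12(Fp^2)^2-mw^3p^3\ \ge\ 2\delta-8\delta^2-8\delta^{3/2}\ >\ \delta.\qquad∎$$

Theorem 3.2(a) follows from Theorem 4.6 when $\alpha\ge1/2$, and from Theorem 4.4 when $\alpha\le1/2$.

## 5 LOCATING A MISSED ACTION

We now prove Theorem 3.2(b). The algorithm first explores every state just long enough to rule out double misses. It then searches for the single actions that it has missed. Set
$$\eta=\epsilon/5,\qquad h=2kT2^r/\eta,\qquad p=\frac{\sqrt\delta}{5h\sqrt m},\qquad t_0=K(p).$$

We regard hidden actions at different states as distinct. For a set $z$ of hidden actions, *game $z$* is the game in which a hidden action is available iff it and all its predecessors in the discovery order at its state are in $z$. Write $V_z(s)$ for its value at $s$; this is monotone in $z$. We write $z+a$ and $z-a$ for adding and removing an element.

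The DM does not know what a missed action would do, so she reasons with stand-ins. A *guess* is a pair $e=(s,\theta)$, where $s$ is one of her states and $\theta\in[0,1]$ is a multiple of $\eta$. Game $z+e$ adds to game $z$ an imaginary action at $s$ that wins with probability $\theta$ and otherwise loses. Its value at $s$ is $\max(V_z(s),\theta)$. There are at most $n=N(1+1/\eta)$ guesses.

For a hidden action or guess $a$, let
$$\Delta_g(z,a)=V_{z+a}(g)-V_z(g).$$
We use the following consequence of backward induction.

$(*)$ *Suppose that two games differ only in the actions at $s$, and that the value of the first at $s$ exceeds that of the second by at most $\xi\ge0$. Then the same is true at every state.*

**Lemma 5.1:** *Let $y$ be a game of the form $z$ or $z+e$, and let $s$ be a state. There are weights $\omega(a)\ge0$ on the hidden actions, with total at most $kT2^r$, such that for every set $U$ of hidden actions,*
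$$V_y(s)-V_{y\setminus U}(s)\le\sum_{a\in U}\omega(a).$$

**Proof:** Fix an optimal strategy $\pi$ in $y$. Let $\nu(s')$ be the probability that $\pi$, started at $s$, visits $s'$ when the opponent moves uniformly at random. Then $\sum_{s'}\nu(s')\le T$. Against any other opponent, the probability of a path grows by a factor of at most $2^r$, so $s'$ is visited with probability at most $2^r\nu(s')$.

Give this weight to each hidden action at $s'$. In $y\setminus U$, the DM can follow $\pi$ until she reaches the state of some action in $U$. She loses at most the probability that this happens. ∎

Fix such weights, and call $a$ *heavy for $(y,s)$* if $\omega(a)\ge\eta/2$. At most $h$ actions are heavy for $(y,s)$. Removing any other action lowers $V_y(s)$ by less than $\eta/2$.

**Lemma 5.2:** *For each $z$ and $g$, at most $2h^2$ ordered pairs of distinct actions $a,b\in z$ satisfy both $\Delta_g(z-a-b,a)\ge\eta$ and $\Delta_g(z-a-b,b)\ge\eta$.*

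**Proof:** For such a pair, $V_z(g)-V_{z-a-b}(g)\ge\eta$, so one of the two actions is heavy for $(z,g)$. Suppose that it is $a$. Since $V_{z-a}(g)-V_{z-a-b}(g)\ge\eta$, the action $b$ is heavy for $(z-a,g)$. This gives at most $h^2$ pairs, and the other case is symmetric. ∎

Call $a$ *late* if $\tau_a>t_0$, and let $Z$ be the set of hidden actions that are not late. Actions are late independently, each with probability at most $p\le1/2$. Say that $a\notin z$ *repairs $g$ at $z$* if $\Delta_g(z,a)\ge4\eta$.

**Lemma 5.3:** *With probability at least $1-\delta/2$, every start state $g$ with $V_Z(g)<V^*(g)-\epsilon$ is repaired at $Z$ by exactly one action $a$, and $V_{Z+a}(g)\ge V^*(g)-\eta$.*

**Proof:** Fix $g$, and take the weights of Lemma 5.1 for the full game. Their total is at most $h\eta/2$. Let $Y$ be the total weight of the late actions, leaving out one of largest weight. Then
$$Y^2\le\sum_{a\ne b\text{ late}}\omega(a)\omega(b),$$
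where the sum is over ordered pairs. The right side has expectation at most $(ph\eta/2)^2$, so $\Pr(Y>\eta)\le p^2h^2/4$.

Suppose that $Y\le\eta$ and $V_Z(g)<V^*(g)-5\eta$. Then the action $a$ that was left out has $V_{Z+a}(g)\ge V^*(g)-\eta$, so it repairs $g$.

For uniqueness, fix $a\ne b$. The set $Z-a-b$ is independent of whether $a$ and $b$ are late (this is the observation behind Russo's formula [11]). Hence
$$\Pr[a,b\text{ both repair }g\text{ at }Z]\le(2p)^2\,\Pr[a,b\in Z\text{ and both repair }g\text{ at }Z-a-b].$$
By Lemma 5.2, the sum over pairs is at most $8p^2h^2$. Summing both bounds over $g$ gives at most $9mp^2h^2<\delta/2$. ∎

Where should the DM look for the action that repairs $g$? Her *candidates* are the guesses in
$$C_g(z)=\{e:\Delta_g(z,e)\ge3\eta\}.$$
For an action $a\notin z$ at state $s$, let $e(a,z)=(s,\theta)$, where $\theta$ is $V_{z+a}(s)$ rounded down to a multiple of $\eta$. If $a$ repairs $g$ at $z$, then $e(a,z)\in C_g(z)$ by $(*)$.

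There may be very many candidates, so their order matters. Define the *popularity* of a guess to be the number of actions that it could stand in for:
$$\mathrm{pop}_z(e)=\big|\{b\in z:\ \Delta_g(z-b,b)\ge\eta\text{ and }\Delta_g(z-b,e)\ge2\eta\text{ for some start state }g\}\big|.$$
Only actions available in game $z$ can be counted here, so a DM who knows that game can compute popularities.

The idea is to try *unpopular* guesses first. Lemma 5.2 limits how often real actions can stand in for one another. On the other hand, a guess that would distract the DM in many different searches must be popular.

If $a$ repairs some start state at $z$, define its *rank* by
$$R(a,z)=\max_g\big|\{e\in C_g(z):\mathrm{pop}_z(e)\le\mathrm{pop}_z(e(a,z))\}\big|,$$
where the maximum is over the start states that $a$ repairs at $z$. Let $I(z)$ be the set of $a\in z$ that repair some start state at $z-a$. Each of these is heavy for $(z,g)$ for some $g$, so $|I(z)|\le mh$.

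**Lemma 5.4:** *For every $z$ and $1\le j\le m$, at most $7h\sqrt{mj}$ actions $a\in I(z)$ have $R(a,z-a)>n/j$.*

**Proof:** For $a\in I(z)$, let $e_a=e(a,z-a)$, and let $g_a$ attain the maximum in $R(a,z-a)$.

We first show that few of the guesses $e_a$ are popular. Write $e_a=(s,\theta)$, so that $\theta\le V_z(s)$. Suppose that $b$ is counted in $\mathrm{pop}_{z-a}(e_a)$ because of start state $g$, and that $b$ is not heavy for $(z,s)$. Then $V_{z-b}(s)\ge\theta-\eta/2$. The games $z-a-b+e_a$ and $z-b$ differ only at $s$, so $(*)$ gives
$$\Delta_g(z-a-b,a)\ge\Delta_g(z-a-b,e_a)-\eta/2\ge\eta.$$
Also $\Delta_g(z-a-b,b)\ge\eta$, by the definition of popularity. So $(a,b)$ is one of the pairs in Lemma 5.2 for $g$. It follows that
$$\sum_{a\in I(z)}\max\big(0,\ \mathrm{pop}_{z-a}(e_a)-h\big)\le2mh^2.$$
Let $Q=h+h\sqrt{m/j}$. Then at most $2h\sqrt{mj}$ actions have $\mathrm{pop}_{z-a}(e_a)>Q$.

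Next we show that no guess is an unpopular candidate too often. Fix $e$, and let
$$J=\{a\in I(z):\ e\in C_{g_a}(z-a)\text{ and }\mathrm{pop}_{z-a}(e)\le Q\}.$$
Take $b\in J$ and write $g=g_b$. All but at most $2h$ actions $a\in J-b$ are heavy for neither $(z,g)$ nor $(z-b+e,g)$. For these, since $V_{z-a-b}(g)\le V_{z-b}(g)$,
$$\Delta_g(z-a-b,b)\ge\Delta_g(z-b,b)-\eta/2\ge\eta,$$
$$\Delta_g(z-a-b,e)\ge\Delta_g(z-b,e)-\eta/2\ge2\eta.$$
So $b$ is counted in $\mathrm{pop}_{z-a}(e)$. Counting such pairs $(a,b)$ in two ways gives $|J|(|J|-1-2h)\le|J|Q$. Hence $|J|\le Q+2h+1\le5h\sqrt{m/j}$.

Summing over $e$, the ranks of the actions with $\mathrm{pop}_{z-a}(e_a)\le Q$ add up to at most $5nh\sqrt{m/j}$. At most $5h\sqrt{mj}$ of these ranks exceed $n/j$. Together with the first bound, this proves the lemma. ∎

The DM does not know the rank of the action that she wants, so she searches at several scales at once. Let $\beta=\min(\alpha,3/4)$. For $0\le\ell\le\lfloor\log_2m\rfloor$, let
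$$\mu_\ell=2^{\ell(1/2-\beta)},\qquad\rho_\ell=\mu_\ell\Big/\sum_i\mu_i.$$
*Procedure $\ell$ for $g$* cycles through the $\lfloor n/2^\ell\rfloor$ least popular guesses in $C_g(Z)$ (or all of them, if there are fewer), playing $a_0$ once at the state of each. We give its $i$-th play the deadline $i/\rho_\ell$, and interleave the procedures in order of deadline. For every $t$, at most $t$ plays have deadline at most $t$.

To *settle* a state is to explore it until $t_0$ consecutive attempts fail. Here is the algorithm, with a search budget $B$ that we choose below.

> **SEARCH**$(B)$:
> 1. Settle every state of the DM. She now knows game $Z$.
> 2. Go through the start states $g$ in increasing order of $V_Z(g)$, skipping those with no candidates. For each, run the interleaved procedures until some discovered action repairs $g$ at $Z$. After every discovery, pause to settle the state where it was made.
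> 3. Stop early if the procedures have made $B$ plays in all.

An action $a$ that repairs a start state at $Z$ must be the first late action at its state. Once the DM has found it and settled that state, she knows game $Z+a$, so she can carry out the test in step 2. She does not need to know $v^*$.

**Proof of Theorem 3.2(b):** Settling takes at most $(k+1)Nt_0$ plays in all.

Assume the event of Lemma 5.3. The start states with $V_Z(g)<v^*-\epsilon$ come first in step 2. Each has a unique repair, and the DM has succeeded once these repairs are found. No action is searched for again after it is found.

Define the *level* of $a$ at $z$ to be the largest $\ell\le\lfloor\log_2m\rfloor$ such that $R(a,z)\le n/2^\ell$. If the repair $a$ of $g$ has level $\ell$ at $Z$, then procedure $\ell$ finds it within $\tau_a$ cycles. This takes at most
$$X_a=\frac{\tau_a\,n}{2^\ell\rho_\ell}$$
interleaved plays. Put $X_a=0$ if $a$ repairs no start state at $Z$. It suffices to choose $B$ so that $\Pr(\sum_aX_a\ge B)\le\delta/2$.

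By Lemma 5.4, for every $z$, at most $10h\sqrt{m2^\ell}$ actions $a\in I(z)$ have level $\ell$ at $z-a$. (For the last level, use $|I(z)|\le mh$.)

Let $\tau$ have tail $G$, and for $u>0$ let
$$\psi(u)=\mathbb E\big[\min(1,\tau/u)\,\mathbf 1[\tau>t_0]\big].$$
We claim that $\psi(u)=O(p\,(t_0/u)^\beta)$. Recall that $t_0^{-\alpha}=\Theta(p)$. If $\alpha\le3/4$, then $\psi(u)\le u^{-1}\int_0^u\Pr(\tau>t)\,dt=O(u^{-\alpha})$. If $\alpha>3/4$, then $\psi(u)\le u^{-\beta}\,\mathbb E[\tau^\beta\mathbf 1[\tau>t_0]]=O(u^{-\beta}t_0^{\beta-\alpha})$. This proves the claim.

The waiting time $\tau_a$ is independent of $Z-a$ and is stochastically dominated by $\tau$. Moreover, $\Pr(a\in Z)\ge1/2$. Therefore
$$\mathbb E\min(1,X_a/B)\le2\sum_\ell\psi\!\left(\frac{B2^\ell\rho_\ell}n\right)\Pr\big[a\in I(Z)\text{ and }a\text{ has level }\ell\text{ at }Z-a\big].$$
If $\sum_aX_a\ge B$, then $\sum_a\min(1,X_a/B)\ge1$. Summing over $a$ and using $ph\sqrt m\le1$, we get
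$$\Pr\Big(\sum_aX_a\ge B\Big)=O\Big(\Big(\frac{nt_0}B\Big)^{\beta}\sum_\ell\mu_\ell\rho_\ell^{-\beta}\Big)=O\Big(\Big(\frac{nt_0\Lambda}B\Big)^{\beta}\Big),$$
where
$$\Lambda=\Big(\sum_\ell\mu_\ell\Big)\Big(\sum_\ell\mu_\ell^{1-\beta}\Big)^{1/\beta}.$$
So $B=O(nt_0\Lambda)$ suffices.

Both sums are geometric. We get $\Lambda=O(1)$ if $\alpha>1/2$, $\Lambda=O(m^{1/(2\alpha)-1})$ if $\alpha<1/2$, and $\Lambda=O(\log^3(2m))$ if $\alpha=1/2$. Since $n=O(N)$ and $t_0=O((T2^r\sqrt m)^{1/\alpha})$, the theorem follows. ∎

## 6 CONCLUSION

The union bound behind the choice of $K_0$ in URMAX reflects a real cost when the DM faces an opponent with logarithmically many moves, or when the mixing time can be of order $N\log N$. If the opponent only picks the start state, the horizon is fixed, and $D$ has index $\alpha>1/2$, then $m$ start states cost only as much as a union bound over $\sqrt m$ events. This cannot be improved when $N\ge Cm^2$. For $\alpha<1/2$, the wait for the single slowest action dominates instead.

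Two gaps remain. First, our bounds differ by a factor $T^{1/\alpha}$, and by a further polylogarithmic factor at $\alpha=1/2$. Second, for $\alpha>1/2$ they need not match when $m$ is much larger than $\sqrt{N/2^r}$. For example, with $\alpha=1$, $r=0$, fixed horizon, and no restriction on $m$, we know only that the exponent of $N$ is between $5/4$ and $3/2$. We conjecture that it is $5/4$. It would also be useful to combine SEARCH with RMAX, so as to account for the time spent reaching states and learning the effects of actions.
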